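# Minimax-Optimal Differentially Private Nonlinear Causal Discovery from Numerical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCD algorithm of Zhang et al. (2023) brings differentially private causal discovery to nonlinear numerical data through the regression-based conditional independence test (RCIT). It has no recovery guarantee, and we show that its sensitivity and privacy theorems fail as stated. We replace them with optimal results. With $m$ samples and ridge parameter $\lambda$, the RCIT score has global sensitivity $O(1/(m\lambda))$, and this order is sharp. We then construct a balanced score that has sensitivity $O(1/m)$ and estimation error $O(m^{-1/2})$, although the regressions are nonparametric. It yields an $(\epsilon,\delta)$-private algorithm that recovers the Markov equivalence class of a graph with $p$ nodes, bounded in-degree and dependence margin $\gamma$ from

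$$
O\!\left(\frac{\log p}{\gamma^2}+\frac{\min\{p\log p,\ \log(\epsilon/\delta)\}}{\epsilon\gamma}\right)
$$

samples. A lower bound matches this up to a constant factor, including the case $\delta=0$.

## Introduction

Constraint-based causal discovery reconstructs a directed acyclic graph (DAG) from conditional independence (CI) tests (Spirtes, Glymour, and Scheines 2000). For nonlinear numerical data, a common test is RCIT (Ramsey 2014; Zhang et al. 2017). It regresses $X$ and $Y$ on $\mathbf Z$ and measures the dependence between the residuals, for instance by the Hilbert-Schmidt independence criterion (HSIC) (Gretton et al. 2005).

Several private methods exist. Kusner et al. (2016) treat bivariate additive noise models and bound the sensitivity of kernel ridge regression (KRR) by $O(m^{-1}\lambda^{-3/2})$. EM-PC (Xu, Yuan, and Wu 2017), Priv-PC (Wang, Pang, and Song 2020), NoLeaks (Ma et al. 2022) and CURATE (Bhattacharjee and Tandon 2024) privatize multivariate searches. The closest work is PCD (Zhang et al. 2023), which combines KRR with HSIC and calibrates noise to a local sensitivity. To our knowledge, none of these has a finite-sample guarantee for recovering a multivariate graph with nonparametric mechanisms.

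More is known about single tests. Kim and Schrab (2023) obtain optimal private independence tests from the square root of HSIC, when the tested variables are observed directly. Kalemaj, Kasiviswanathan, and Ramdas (2024) give a private test of residual covariance, with asymptotic guarantees and a sample inflation of order $\epsilon^{-2}$, and a second test that requires the law of $X$ given $\mathbf Z$. Without privacy, Wornbard et al. (2026) debias HSIC between covariates and residuals. For discrete undirected models, Zhang et al. (2020) show that structure learning needs polynomially many samples in $p$ under pure privacy, but only logarithmically many under approximate privacy.

We determine the sample complexity of private nonlinear causal discovery based on RCIT. Our contributions are as follows:

- We improve the available dependence on $\lambda$ in the sensitivity of the RCIT score from $\lambda^{-3/2}$ to $\lambda^{-1}$, and prove that this is sharp (Theorem 1).
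- We construct a score with global sensitivity $O(1/m)$ and error $O(m^{-1/2})$ (Theorem 2). It needs no assumption on the law of $\mathbf Z$, and no smoothness of the conditional laws beyond their means.
- We give an algorithm whose entire output is private on every dataset, and which recovers the equivalence class with the sample size in the abstract (Theorem 3). No private algorithm does better by more than a constant factor (Theorem 4).

We do not know how to compute the optimal score in polynomial time. A polynomial-time variant keeps the optimal privacy term, at an additional sample cost that is independent of $p$, $\epsilon$ and $\delta$ (Corollary 1).

## Preliminaries

### Differential Privacy

A dataset has $m\ge2$ records, with all coordinates in $[-1,1]$. Let $d_H(\mathcal D,\mathcal D')$ be the number of records in which two datasets differ. They are neighbors if $d_H\le1$.

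**Definition 1** (Dwork et al. 2006). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(\mathcal D)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal D')\in O]+\delta$ for all neighbors and all events $O$. The global sensitivity of a statistic $T$ is the supremum of $|T(\mathcal D)-T(\mathcal D')|$ over neighbors.*

Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/2$. We write

$$
\Lambda=\min\{p\log p,\ \log(\epsilon/\delta)\},
$$

so that $\Lambda=p\log p$ when $\delta=0$.

### Regression-Based Conditional Independence Testing

Fix a bound $s$ on the size of conditioning sets. For each $d\le s$, fix a regression kernel on $[-1,1]^d$ whose feature map satisfies

$$
\|\phi(z)\|\le1,\qquad \|\phi(z)-\phi(z')\|\le K_0\|z-z'\|^\theta
$$

for some $K_0$ and $\theta\in(0,1]$. Gaussian, Laplace and Matérn kernels qualify. For $d=0$ take $\phi=1$. Fix $R\ge1$ and let $\mathcal F=\{\langle w,\phi(\cdot)\rangle:\|w\|\le R\}$.

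For HSIC we use the kernel $\exp(-(u-u')^2/2\sigma^2)$, with feature map $\psi$. All these choices are public. Constants $c,C,L$ depend only on $s,R,\sigma$ and the kernels.

**Definition 2** (Population RCIT score). *Let $U=X-\mathbb E[X|\mathbf Z]$ and $V=Y-\mathbb E[Y|\mathbf Z]$. The score is*

$$
\rho=\sqrt{HSIC(U,V)}=\big\|\mathbb E[\psi(U)\otimes\psi(V)]-\mathbb E\psi(U)\otimes\mathbb E\psi(V)\big\|.
$$

*The approximation error is at most $\alpha$ if some $f,g\in\mathcal F$ satisfy*

$$
\mathbb E\big|f(\mathbf Z)-\mathbb E[X|\mathbf Z]\big|+\mathbb E\big|g(\mathbf Z)-\mathbb E[Y|\mathbf Z]\big|\le\alpha.
$$

Let $\chi(t)=\mathbb E e^{\mathrm i(t_1U+t_2V)}$ and $\mu=N(0,\sigma^{-2}I_2)$. The Fourier representation of the Gaussian kernel gives

$$
\rho=\|\chi(t)-\chi(t_1,0)\chi(0,t_2)\|_{L^2(\mu)}. \tag{1}
$$

### Private Causal Discovery

Write $\rho(i,j|S)$ for the score of $X_i,X_j$ given $X_S$. Conditioning sets always exclude $i,j$ and have size at most $s$. A triple $i-l-j$ is unshielded if $l$ is adjacent to both $i$ and $j$, and these two are not adjacent.

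**Definition 3** (Model class). *For $0<\gamma\le1$, the class $\mathcal P(p,s,\gamma)$ consists of the laws on $[-1,1]^p$ that are Markov to a DAG $\mathcal G$ of in-degree at most $s$ and satisfy:*

- *(A1) Every $(X_i,X_j,X_S)$ has approximation error at most $c_0\gamma$.*
- *(A2) Every nonadjacent pair $i,j$ has a d-separating set $S$ with $\rho(i,j|S)=0$.*
- *(A3) $\rho(i,j|S)\ge\gamma$ if $i,j$ are adjacent, or if there is an unshielded non-collider $i-l-j$ with $l\notin S$.*

The small constant $c_0$ is fixed in the proof of Theorem 3. Condition (A3) is a restricted form of strong faithfulness (Uhler et al. 2013). Condition (A2) holds in every additive noise model: label the pair so that $j$ is not a descendant of $i$, and take $S=pa(i)$. The residual of $X_i$ is then its centered noise, which is independent of $(X_j,X_S)$.

The goal is to output a DAG that is Markov equivalent to $\mathcal G$, that is, one with the same skeleton and V-structures. Privacy must hold whether or not the data follow the model.

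### Probabilistic Tools

We use four standard facts (Vershynin 2018). Below, the $g_j$ are independent standard Gaussians.

- **Bounded differences.** A function of $n$ independent variables that changes by at most $\Delta$ in each of them exceeds its mean by $x\Delta\sqrt n$ with probability at most $e^{-2x^2}$.
- **Symmetrization and contraction.** For independent centered $\xi_j$ with $|\xi_j|\le K$, and any $\Theta\subseteq[-1,1]^n$,
$$\mathbb E\sup_{a\in\Theta}\Big|\sum_j\xi_ja_j\Big|\le6K\Big(\sqrt n+\mathbb E\sup_{a\in\Theta}\sum_jg_ja_j\Big).$$
- **Sudakov-Fernique.** If the $L^2$ increments of one centered Gaussian process are bounded by those of another, so is its expected supremum.
- **Dudley's bound.** A centered Gaussian process on $[-1,1]^d$ with variance at most one and Hölder $L^2$ increments has expected absolute supremum bounded in terms of $d$ and the Hölder parameters.

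## Sensitivity Analysis of Regression-Based Conditional Independence Test

We first find the sensitivity of the score used in PCD. We then construct a score whose sensitivity involves no ridge parameter.

### Bound Sensitivity of Empirical RCIT Score

For $u,v\in\mathbb R^m$, let

$$
\hat\rho(u,v)=\Big\|\frac1m\sum_j\psi(u_j)\otimes\Big(\psi(v_j)-\frac1m\sum_l\psi(v_l)\Big)\Big\|.
$$

This is symmetric in $u$ and $v$. Since $\|\psi(a)-\psi(b)\|\le\min\{\sqrt2,|a-b|/\sigma\}$,

$$
|\hat\rho(u,v)-\hat\rho(u',v)|\le\frac{\sqrt2}{m}\sum_j\min\{\sqrt2,\ |u_j-u_j'|/\sigma\}. \tag{2}
$$

Let $\hat\rho_\lambda$ be $\hat\rho$ applied to the residuals of KRR with objective $\frac\lambda2\|w\|^2+\frac1m\sum_j(x_j-\langle w,\phi(z_j)\rangle)^2$, and likewise for $y$. The score of Zhang et al. (2023) is $m^2\hat\rho_\lambda^2/(m-1)^2$.

**Theorem 1.** *For $0<\lambda\le1$, the global sensitivity of $\hat\rho_\lambda$ is at most*

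$$
\frac1m\Big(4+\frac7{\sigma\lambda}\Big).
$$

*Conversely, take the regression kernel $e^{-(z-z')^2/2}$ on $[-1,1]$. There are $c,\lambda_0>0$ such that, for odd $m$ and $1/m\le\lambda\le\lambda_0$, both $\hat\rho_\lambda$ and $\hat\rho_\lambda^2$ have sensitivity at least $c/(m\lambda)$.*

*Proof.* Put $\nu=m\lambda/2$. Let $\Phi$ be the feature operator of the $m-1$ common records and $\mathbf x$ their responses. Set $\Sigma=\Phi^*\Phi+\nu I$ and $w_0=\Sigma^{-1}\Phi^*\mathbf x$. Adding a record $(x,z)$ gives the solution

$$
w=w_0+\frac{x-\langle w_0,\phi(z)\rangle}{1+\ell}\,\Sigma^{-1}\phi(z),\qquad \ell=\langle\phi(z),\Sigma^{-1}\phi(z)\rangle\in[0,1/\nu]. \tag{3}
$$

Let $q=\Phi\Sigma^{-1}\phi(z)$. The singular values of $\Phi\Sigma^{-1}$ have the form $a/(a^2+\nu)\le1/(2\sqrt\nu)$. Hence $\|q\|_1\le\sqrt m\|q\|_2\le(2\lambda)^{-1/2}$.

Since $\langle w_0,\phi(z)\rangle=q^\top\mathbf x$, adding the record moves the common residuals by at most $(1+\|q\|_1)\|q\|_1$ in $\ell_1$. A replacement moves them by at most twice this, which is at most $(1+\sqrt2)/\lambda$. Applying (2) to both residual vectors proves the upper bound.

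For the lower bound, write $m=2n+1$ and let $y=x$ in every record. Take $n$ records with $(x,z)=(1,h)$ and $n$ with $(x,z)=(-1,-h)$. Put $o=(\phi(h)-\phi(-h))/2$ and choose $h>0$ so that

$$
\|o\|^2=(1-e^{-2h^2})/2=\nu/(2n).
$$

Then $h\to0$ as $\lambda_0\to0$. As $o$ is orthogonal to $\phi(h)+\phi(-h)$, we have $\Sigma o=2\nu o$ and $w_0=o/(2\|o\|^2)$.

Let the last record be $(0,z)$. By (3), the residuals of the two groups differ by

$$
a(z)=2-2\langle w,o\rangle=1+\frac{\langle o,\phi(z)\rangle^2}{2\nu(1+\ell)\|o\|^2}.
$$

Thus $a(0)=1$. Also $\langle o,\phi(1)\rangle=e^{-(1+h^2)/2}\sinh h$, so $\langle o,\phi(1)\rangle^2/\|o\|^2\to1/e$. Since $m\lambda\le2\nu(1+\ell)\le3m\lambda$, we get $1+c/(m\lambda)\le a(1)\le2$.

On the $2n$ common residuals, $\hat\rho$ equals $(1-e^{-a(z)^2/2\sigma^2})/2$. Including the last residual changes this by at most $6/m$. The scores for $z=0$ and $z=1$ therefore differ by at least $c'/(m\lambda)-12/m$. For small $\lambda_0$ this is at least $c'/(2m\lambda)$, and both scores are bounded away from zero. The claim for the squares follows. □

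**Remark (the guarantees of PCD).** Theorem 3 of Zhang et al. (2023) claims a sensitivity of order $m^{-2}$ for fixed $\lambda$ and bandwidths. Theorem 1 rules this out.

Their Theorem 5, that PCD is $\epsilon$-private, also fails. Take two variables, fixed bandwidths and a fixed number of permutations. If $X=Y$ is a balanced sign vector, PCD can delete the edge only when some permuted score is within $O(1/m)$ of the observed one. That permutation must preserve or reverse all but $O(1)$ signs, which has probability at most $m^{O(1)}2^{-m}$. On a constant dataset, its sensitivity estimate for the p-value is $1$, and it deletes the edge with a positive probability independent of $m$. Privacy would bound the ratio of these two probabilities by $e^{\epsilon m}$. This is false for $\epsilon<\log2$ and large $m$.

### Bound Sensitivity of Balanced RCIT Score

Reducing the bias of KRR requires a small $\lambda$, which by Theorem 1 increases the sensitivity. We avoid this conflict by estimating $\chi$ in (1) directly.

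The construction uses three known ideas:

- correcting a regression with balancing weights (Kallus 2020; Hirshberg and Wager 2021);
- representing a nonlinear function of a kernel predictor by tensor powers (Shalev-Shwartz, Shamir, and Sridharan 2011);
- passing from robustness to privacy (Dwork and Lei 2009; Asi, Ullman, and Zakynthinou 2023; Hopkins et al. 2023), here by the extension formula of McShane (1934). Lipschitz extensions were used for privacy by Kasiviswanathan et al. (2013).

The new step is in Lemmas 2 and 3. They show that bounded balancing weights remain nearly uncorrelated with the noise, even when records are replaced by an adversary who sees that noise.

Let $n=\lfloor m/2\rfloor$, $A=\{1,\dots,n\}$ and $B=\{n+1,\dots,2n\}$. Let $\mathbb D$ be the closed complex unit disk and $\Pi$ the projection onto it. With $\tau=8R^2/\sigma^2$, define

$$
\Psi(z)=e^{-\tau/2}\bigoplus_{r\ge0}\sqrt{\tau^r/r!}\ \phi(z)^{\otimes r}.
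$$

We work in the complexification of this direct sum. Put $M\omega=\sum_{j\in A}\omega_j\Psi(z_j)$, and for any vector $b$ let

$$
\Omega(b)=\arg\min_{\omega\in\mathbb D^A}\ \|\omega\|_2^2+\|M\omega-b\|^2. \tag{4}
$$

Let $\hat f,\hat g\in\mathcal F$ be least-squares fits of $x$ and $y$ on the records in $A$. For $t\in\mathbb R^2$, set

$$
W_j=t_1x_j+t_2y_j,\qquad \hat F=t_1\hat f+t_2\hat g,\qquad b_t=\sum_{j\in B}e^{\mathrm iW_j}\Psi(z_j),
$$

$$
\hat\chi(t)=\Pi\Big(\frac1n\sum_{j\in A}\Omega_j(b_t)\,e^{-\mathrm i\hat F(z_j)}\big[1-\mathrm i(W_j-\hat F(z_j))\big]\Big). \tag{5}
$$

**Definition 4** (Balanced RCIT score). *Let $T_0(\mathcal D)$ be the right side of (1) with $\hat\chi$ in place of $\chi$. The balanced score is*

$$
T(\mathcal D)=\inf_{\mathcal D'}\big\{T_0(\mathcal D')+L\,d_H(\mathcal D,\mathcal D')/m\big\}.
$$

The weights and the fitted values on $A$ are unique and continuous in the data, so these statistics are measurable.

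**Theorem 2.** *There are constants $L,C$ such that $T$ has global sensitivity at most $L/m$ and the following holds. For i.i.d. records from any law with approximation error at most $\alpha$, and any $\beta\in(0,1)$,*

$$
|T-\rho|\le C\Big(\alpha+\sqrt{\log(2/\beta)/m}\Big)
$$

*with probability at least $1-\beta$.*

The order $1/m$ is optimal, since a statistic with sensitivity $o(1/m)$ has range $o(1)$. Adding Laplace noise to $T$ gives an $\epsilon$-private estimate of $\rho$ with error $O(\alpha+m^{-1/2}+(m\epsilon)^{-1})$.

The proof uses four lemmas. Write $|t|=|t_1|+|t_2|$ and

$$
\Gamma(t)=(1+|t|)^2e^{\sigma^2(t_1^2+t_2^2)/8},
$$

and note that $\Gamma\in L^2(\mu)$.

**Lemma 1.** *We have $\|\Psi(z)\|\le1$ and $\|\Psi(z)-\Psi(z')\|\le(1+\tau)\|\phi(z)-\phi(z')\|$. If $F=t_1f+t_2g$ with $f,g\in\mathcal F$, there is a complex-linear functional $\ell_F$ of norm at most $C\Gamma(t)$ such that $\ell_F(\Psi(z))=e^{-\mathrm iF(z)}$.*

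*Proof.* The squared coefficients of $\Psi$ are the Poisson$(\tau)$ probabilities, which gives the first claim. The second follows from $\|\phi(z)^{\otimes r}-\phi(z')^{\otimes r}\|\le r\|\phi(z)-\phi(z')\|$ and the Poisson second moment $\tau+\tau^2$.

Write $F=\langle v,\phi\rangle$ with $\|v\|\le R|t|$. Let $\ell_F$ be the bilinear pairing with $e^{\tau/2}\bigoplus_r(-\mathrm i)^rv^{\otimes r}/\sqrt{\tau^rr!}$. Its value at $\Psi(z)$ is the power series of $e^{-\mathrm iF(z)}$. Its squared norm is $e^{\tau+\|v\|^2/\tau}\le e^\tau e^{\sigma^2(t_1^2+t_2^2)/4}$. □

From now on, $M$, $\Omega$, $b_t$ and all unprimed records refer to the original dataset $\mathcal D$. For real $k\ge0$, let $\mathcal C_k$ be the set of finite sums $\sum_la_l\Psi(\zeta_l)$ with $\zeta_l\in[-1,1]^d$, $a_l\in\mathbb C$ and $\sum_l|a_l|\le2k$.

**Lemma 2.** *(a) The map $\Omega$ is 1-Lipschitz.*

*(b) If $d_H(\mathcal D,\mathcal D')\le k$, there is $c\in\mathcal C_k$ such that the weights computed from $\mathcal D'$ agree with $\Omega(b_t+c)$ on all unchanged records.*

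*(c) For all $c\in\mathcal C_k$ and $h\in\mathbb D^A$,*

$$
\|M\Omega(b_t+c)-b_t\|\le\sqrt n+\|Mh-b_t\|+4k.
$$

*Proof.* (a) The pair $(\Omega(b),M\Omega(b))$ is the projection of $(0,b)$ onto the compact convex set $\{(\omega,M\omega):\omega\in\mathbb D^A\}$.

(b) By the first-order conditions for (4), $\omega=\Omega(b)$ if and only if

$$
\omega_j=\Pi\big(\langle b-M\omega,\Psi(z_j)\rangle\big)\quad\text{for all }j\in A. \tag{6}
$$

Let $M',b_t',\omega'$ be computed from $\mathcal D'$, and put $G=b_t'-M'\omega'$. Define $\omega_j=\Pi(\langle G,\Psi(z_j)\rangle)$ for all $j\in A$, using the original $z_j$. By (6) for $\mathcal D'$, we have $\omega_j=\omega_j'$ on unchanged records. By (6) for $\mathcal D$, we have $\omega=\Omega(G+M\omega)=\Omega(b_t+c)$, where

$$
c=(b_t'-b_t)+(M\omega-M'\omega').
$$

Unchanged records cancel in $c$. Each changed record contributes at most two terms, with coefficients in $\mathbb D$. Hence $c\in\mathcal C_k$.

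(c) Comparing the minimizer with $h$ in (4) gives $\|M\Omega(b_t+c)-b_t-c\|\le\sqrt n+\|Mh-b_t-c\|$. Now use $\|c\|\le2k$ twice. □

Let the records of $\mathcal D$ be i.i.d., with true residuals $u_j,v_j$. Put $\xi_j=t_1u_j+t_2v_j$ and

$$
N_k=\sup_{c\in\mathcal C_k,\ \|w\|\le R|t|}\Big|\sum_{j\in A}\xi_j\,\Omega_j(b_t+c)\,e^{-\mathrm i\langle w,\phi(z_j)\rangle}\Big|.
$$

**Lemma 3.** *There is a random variable $Q_t\ge0$ with $\|Q_t\|_{L^2}\le C(1+|t|)^2\sqrt n$ such that $N_k\le Q_t+C(1+|t|)^2k$ simultaneously for all $k\ge0$.*

*Proof.* Condition on $(z_j)_{j\in A}$ and on the records in $B$. This fixes $\Omega$ and $b_t$. The $\xi_j$ with $j\in A$ remain independent and centered, and $|\xi_j|\le2|t|$.

Let $a(c,w)\in\mathbb D^A$ be the vector multiplying $\xi$ in $N_k$. By Lemma 2(a),

$$
\|a(c,w)-a(c',w')\|_2^2\le2\|c-c'\|^2+2\sum_{j\in A}\langle w-w',\phi(z_j)\rangle^2.
$$

The right side is the squared $L^2$ increment of the Gaussian process

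$$
\sqrt2\Big(\mathbf g_1(\operatorname{Re}c)+\mathbf g_2(\operatorname{Im}c)+\sum_{j\in A}g_j\langle w,\phi(z_j)\rangle\Big),
$$

where $\mathbf g_1,\mathbf g_2$ are isonormal processes, independent of each other and of the $g_j$. Its expected supremum is at most

$$
\sqrt2\Big(4k\,\mathbb E\sup_z|\mathbf g_1(\Psi(z))|+R|t|\sqrt n\Big).
$$

The map $\Psi$ is Hölder by Lemma 1, so Dudley's bound gives $\mathbb E\sup_z|\mathbf g_1(\Psi(z))|\le C$. Apply symmetrization, contraction and Sudakov-Fernique to the real and imaginary parts of $a$. With $K_t=C(1+|t|)^2$, we obtain

$$
\mathbb EN_k\le K_t(k+\sqrt n).
$$

Changing one $\xi_j$ changes $N_k$ by at most $4|t|\le K_t$. So for each integer $l\ge1$ and each $x\ge0$,

$$
\mathbb P\big[N_{l\sqrt n}>K_t(2l+1+x)\sqrt n\big]\le e^{-2(l+x)^2}.
$$

These probabilities sum to at most $e^{-2x^2}$. Since $N_k$ is nondecreasing, taking $l=\lfloor k/\sqrt n\rfloor+1$ shows that, outside the union of these events,

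$$
N_k\le K_t\big(2k+(3+x)\sqrt n\big)\quad\text{for all }k.
$$

Set $Q_t=\sup_k(N_k-2K_tk)_+$ and integrate the tail. □

**Lemma 4.** *There is a random variable $\Xi_t$ with $\|\Xi_t\|_{L^2}\le C\Gamma(t)(\alpha+m^{-1/2})$ such that, simultaneously for all $\mathcal D'$,*

$$
|\hat\chi(t;\mathcal D')-\chi(t)|\le\Xi_t+C\Gamma(t)\,d_H(\mathcal D,\mathcal D')/m.
$$

*Proof.* Take $f,g$ from Definition 2 and let $F=t_1f+t_2g$. Put

$$
E=\sum_j\big(|x_j-f(z_j)-u_j|+|y_j-g(z_j)-v_j|\big).
$$

Its summands are independent and bounded, with mean at most $\alpha$. Hence $\|E\|_{L^2}\le m\alpha+C\sqrt m$. Also $\sum_j|W_j-F(z_j)-\xi_j|\le|t|E$.

Fix $\mathcal D'$ and let $k=d_H(\mathcal D,\mathcal D')$. Let $\hat f,\hat g,\hat F$ be fitted on $\mathcal D'$, and take $\omega=\Omega(b_t+c)$ from Lemma 2(b). Since $\chi(t)\in\mathbb D$, the projection in (5) can only reduce the error. The sum in (5), computed on $\mathcal D'$, differs by at most $C(1+|t|)k$ from

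$$
\sum_{j\in A}\omega_je^{-\mathrm i\hat F(z_j)}\big[1-\mathrm i(W_j-\hat F(z_j))\big].
$$

Taylor's formula gives $|e^{-\mathrm i\hat F}[1-\mathrm i(F-\hat F)]-e^{-\mathrm iF}|\le(F-\hat F)^2/2$. Lemma 1 gives

$$
\sum_{j\in A}\omega_je^{-\mathrm iF(z_j)}=\ell_F(M\omega-b_t)+\sum_{j\in B}e^{\mathrm i(W_j-F(z_j))}.
$$

Combining these facts,

$$
\begin{aligned}
n|\hat\chi(t;\mathcal D')-\chi(t)|\le{}&\Big|\sum_{j\in B}(e^{\mathrm i\xi_j}-\chi(t))\Big|+C\Gamma(t)\|M\omega-b_t\|+N_k\\
&+\frac12\sum_{j\in A}(\hat F-F)^2(z_j)+|t|E+C(1+|t|)k.
\end{aligned}\tag{7}
$$

The first term has $L^2$ norm at most $\sqrt n$.

For the second, apply Lemma 2(c) with $h_j=\mathbb E[e^{\mathrm iW_j}\mid z_j]$. The vectors $Mh$ and $b_t$ are independent and have the same mean. Each is a sum of $n$ i.i.d. vectors of norm at most one. Therefore $\mathbb E\|Mh-b_t\|^2\le2n$.

The third term is bounded by Lemma 3.

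For the fourth, every squared loss lies in $[0,(1+R)^2]$. Optimality of $\hat f$ on $\mathcal D'$ thus gives

$$
\sum_{j\in A}(x_j-\hat f(z_j))^2\le\sum_{j\in A}(x_j-f(z_j))^2+2k(1+R)^2.
$$

Expanding the squares,

$$
\sum_{j\in A}(\hat f-f)^2(z_j)\le4R\Big\|\sum_{j\in A}u_j\phi(z_j)\Big\|+4RE+2k(1+R)^2.
$$

The norm on the right has second moment at most $n$. The same argument applies to $\hat g$, and $(\hat F-F)^2\le|t|^2[(\hat f-f)^2+(\hat g-g)^2]$.

Thus each term of (7) is at most $C\Gamma(t)k$ plus a variable that does not depend on $\mathcal D'$ and has $L^2$ norm at most $C\Gamma(t)(m\alpha+\sqrt m)$. Divide by $n\ge m/3$. □

*Proof of Theorem 2.* The sensitivity bound follows from the triangle inequality for $d_H$.

Apply Lemma 4 at $t$, $(t_1,0)$ and $(0,t_2)$. Since $\chi$ and $\hat\chi$ take values in $\mathbb D$, (1) and Minkowski's inequality give

$$
|T_0(\mathcal D')-\rho|\le\Xi+L\,d_H(\mathcal D,\mathcal D')/m\quad\text{for all }\mathcal D'. \tag{8}
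$$

Here $L=3C\|\Gamma\|_{L^2(\mu)}$ and $\Xi=\|\Xi_t+\Xi_{(t_1,0)}+\Xi_{(0,t_2)}\|_{L^2(\mu)}$. By Fubini's theorem, $\mathbb E\Xi\le C(\alpha+m^{-1/2})$.

By (8), every term in the infimum defining $T$ is at least $\rho-\Xi$, and the term $\mathcal D'=\mathcal D$ is at most $\rho+\Xi$. Hence $|\mathbb ET-\rho|\le C(\alpha+m^{-1/2})$. The bounded differences inequality with $\Delta=L/m$ completes the proof. □

## Private Causal Discovery Based on RCIT

Algorithm 1 makes all its test decisions without noise and randomizes only the final graph. The release step is a version of the distance-to-instability method (Dwork and Lei 2009; Thakurta and Smith 2013), written to cover pure and approximate privacy together.

Let $\mathbb G$ be the set of loopless directed graphs on $p$ nodes with in-degree at most $s$, so that $|\mathbb G|\le p^{sp}$. Put

$$
\eta=\max\{1/|\mathbb G|,\ \delta/(e^\epsilon-1)\}\le1.
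$$

**Algorithm 1: Private Causal Discovery with Balanced RCIT**

**Input:** dataset $\mathcal D$, in-degree bound $s$, margin $\gamma$, privacy parameters $\epsilon,\delta$.
**Output:** a graph in $\mathbb G$.

1. Compute all balanced scores $T(i,j|S)$. Set $\Delta=L/m$.
2. For each pair, let $e_{ij}=\min_ST(i,j|S)$. Join $i$ and $j$ if $e_{ij}>\gamma/2$.
3. For each unshielded triple $i-l-j$ of this skeleton, let $e_{ilj}=\min_{S\not\ni l}T(i,j|S)$. Orient $i\to l\leftarrow j$ if $e_{ilj}\le\gamma/2$.
4. Extend the result deterministically to a DAG $\hat{\mathcal G}$ with no new V-structures (Dor and Tarsi 1992). If this fails or $\hat{\mathcal G}\notin\mathbb G$, let $\hat{\mathcal G}$ be the empty graph.
5. Let $r=(\min|e-\gamma/2|/\Delta-1)_+$, where $e$ ranges over the values computed in Lines 2 and 3.
6. Let $N=1-\eta+\eta\exp(\epsilon r)$. With probability $1/N$, return a uniform element of $\mathbb G$. Otherwise return $\hat{\mathcal G}$.

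**Theorem 3.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private. Let $0<\beta\le1/2$. If the records are i.i.d. from a law in $\mathcal P(p,s,\gamma)$ and*

$$
m\ge C\Big(\frac{\log(p/\beta)}{\gamma^2}+\frac{\Lambda+\log(1/\beta)}{\epsilon\gamma}\Big), \tag{9}
$$

*then its output is Markov equivalent to $\mathcal G$ with probability at least $1-\beta$.*

*Proof.* **Privacy.** Consider two neighbors, and use primes for the second run. Every $e_{ij}$ and $e_{ilj}$ has sensitivity at most $\Delta$. There are two cases.

*Case (1): some decision in Lines 2 and 3 differs.* The first such decision uses a value that is computed in both runs and falls on opposite sides of $\gamma/2$. Then $r=r'=0$, and both outputs are uniform.

*Case (2): all decisions agree.* Then $\hat{\mathcal G}=\hat{\mathcal G}'$ and $|r-r'|\le1$, so $e^{-\epsilon}\le N/N'\le e^\epsilon$. Let $O$ have uniform measure $u$, and let $P,P'$ be its probabilities in the two runs.

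If $\hat{\mathcal G}\notin O$, then $P=u/N\le e^\epsilon P'$. If $\hat{\mathcal G}\in O$, then $u\ge1/|\mathbb G|$ and $P=1-(1-u)/N$. This is at most $P'$ when $r\le r'$. When $r>r'$,

$$
P=\frac{u-\eta+\eta e^{\epsilon r}}{N}\le\frac{u-\eta+e^\epsilon\eta e^{\epsilon r'}}{N'}=e^\epsilon P'+\frac{(e^\epsilon-1)(\eta-u)}{N'}\le e^\epsilon P'+\delta.
$$

**Recovery.** Take $c_0=1/(8C)$, with $C$ from Theorem 2. There are at most $p^{s+2}$ scores. By (9) and a union bound, with probability at least $1-\beta/2$ all of them are within $\gamma/4$ of their population values. Assume this event.

By (A2) and (A3), $e_{ij}\le\gamma/4$ for nonadjacent pairs and $e_{ij}\ge3\gamma/4$ for adjacent pairs. So the skeleton is correct. For an unshielded collider $i\to l\leftarrow j$, the d-separating set in (A2) excludes $l$, so $e_{ilj}\le\gamma/4$. For an unshielded non-collider, (A3) gives $e_{ilj}\ge3\gamma/4$. So the V-structures are correct.

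The Dor-Tarsi procedure finds an extension whenever one exists, so it returns a DAG equivalent to $\mathcal G$. Equivalent DAGs are connected by covered edge reversals (Chickering 1995), each of which exchanges two in-degrees. This DAG therefore lies in $\mathbb G$.

Finally, $r\ge\gamma m/(4L)-1$ and $\log(1/\eta)\le C\Lambda$. By (9), $1/N\le e^{-\epsilon r}/\eta\le\beta/2$. □

## Performance Evaluation

Our evaluation is theoretical. We compare Algorithm 1 with all private algorithms, and then consider running time.

### Optimality of the Sample Size

**Theorem 4.** *Let $s\ge2$ and $p\ge5$, and let the regression kernels be strictly positive definite, as the Gaussian kernel is. There are $R_0,\gamma_0,c>0$ such that the following holds for $R\ge R_0$ and $\gamma\le\gamma_0$. Any $(\epsilon,\delta)$-private algorithm that recovers the equivalence class with probability at least $0.9$ throughout $\mathcal P(p,s,\gamma)$ needs*

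$$
m\ge c\Big(\frac{\log p}{\gamma^2}+\frac{\Lambda}{\epsilon\gamma}\Big).
$$

*The second term is necessary even for additive noise models.*

*Proof.* All variables below take values in $\{-1,0,\frac13,\frac23,1\}$. The Gram matrices on the corresponding grids of dimension at most $s$ are invertible. So for large $R_0$, every $[-1,1]$-valued function on such a grid has an interpolant in $\mathcal F$, and (A1) holds with zero error. It suffices to prove the two terms separately.

**First term.** For $j=2,\dots,p$, let $P_j$ have uniform sign coordinates, which are independent except that $\mathbb EX_1X_j=q$. Its graph is the single edge $1\to j$. Condition (A2) holds with $S=\emptyset$. Moreover $\rho(1,j|S)=q\|\psi(1)-\psi(-1)\|^2/4$, so (A3) holds with $q=C\gamma$.

The Kullback-Leibler divergence of $P_j$ from the uniform law is at most $q^2$. Fano's inequality gives $mq^2\ge0.9\log(p-1)-\log2\ge0.4\log(p-1)$.

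**Second term.** We use packing and coupling (Hardt and Talwar 2010; Acharya, Sun, and Zhang 2021). The family is designed so that a single rare variable activates all the unknown edges.

Let $k=\lfloor(p-1)/2\rfloor\ge2$ and $q\le1/2$. For a permutation $\pi$ of $\{1,\dots,k\}$, define

$$
H\sim\mathrm{Bernoulli}(q),\qquad X_j=H+N_j,\qquad Y_j=HX_{\pi(j)}+N_j',
$$

where the noises are independent fair bits. If $p$ is even, add one isolated fair bit. The observed variables are these divided by $3$. This is an additive noise model of in-degree two, so (A2) holds. The $k!$ skeletons are distinct.

We check (A3). Every unshielded triple is a non-collider centered at $H$. So it suffices to treat a pair $X_{\pi(j)},Y_j$ when $H\in S$, and any two non-isolated variables when $H\notin S$. We compute before dividing by $3$, and write $\mathbf Z$ for the variables in $S$.

In the first case, $\mathbb E[UV]=q/4$. In the second, call the two variables $\xi$ and $\zeta$. Then

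$$
\mathbb E[UV]=\mathbb E\operatorname{Cov}(\xi,\zeta\mid\mathbf Z,H)+\mathbb E\big[\operatorname{Var}(H\mid\mathbf Z)\,d_\xi d_\zeta\big],
$$

where $d_\xi=\mathbb E[\xi\mid\mathbf Z,H=1]-\mathbb E[\xi\mid\mathbf Z,H=0]$. The first term is $0$ or $q/4$. Given $H=1$, every non-isolated variable is at least $1$. Given $H=0$, all other variables are independent fair bits. Hence $d_\xi,d_\zeta\ge1/2$ wherever $\operatorname{Var}(H\mid\mathbf Z)>0$.

Let $a_h$ be the probability that $H=h$ and all coordinates of $\mathbf Z$ equal $1$. Both $a_0$ and $a_1$ are at least $q4^{-s}$, so

$$
\mathbb E\operatorname{Var}(H\mid\mathbf Z)\ge\frac{a_0a_1}{a_0+a_1}\ge\frac{q4^{-s}}2.
$$

After scaling, $\mathbb E[UV]\ge q4^{-s}/72$ in both cases.

To pass from covariance to $\rho$, note that $U$ takes at most $J=4^{s+1}$ values, all in $[-1,1]$. Interpolate $ue^{u^2/2\sigma^2}$ at these values by a polynomial $Q$ of degree less than $J$. Divided differences are bounded by derivatives, so Newton's formula bounds the coefficients of $Q$ in terms of $J$ and $\sigma$ alone. The functions $u^je^{-u^2/2\sigma^2}/(\sigma^j\sqrt{j!})$ are orthonormal in the Gaussian kernel space. Thus $h_1(u)=Q(u)e^{-u^2/2\sigma^2}$ has norm at most $C$ and satisfies $h_1(U)=U$. With the analogous $h_2$ for $V$,

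$$
\mathbb E[UV]=\operatorname{Cov}(h_1(U),h_2(V))\le C^2\rho.
$$

So (A3) holds with $q=C'\gamma$, which is at most $1/2$ for small $\gamma_0$.

Now generate all the datasets $\mathcal D_\pi$ from the same values of $H$ and the same noises. Let $K$ count the records with $H=1$. Replacing these records by zero vectors gives a dataset $\mathcal D_0$ that does not depend on $\pi$.

Let $O_\pi$ be the set of correct outputs for $\pi$, and put $\eta_0=\delta/(e^\epsilon-1)\le1/2$. Privacy implies that $\mathbb P[\mathcal A(\cdot)\in O_\pi]+\eta_0$ changes by a factor of at most $e^\epsilon$ between neighbors. The sets $O_\pi$ are disjoint, so conditionally on the data,

$$
\frac1{k!}\sum_\pi\mathbb P[\mathcal A(\mathcal D_\pi)\in O_\pi]+\eta_0\le e^{\epsilon K}\Big(\frac1{k!}+\eta_0\Big).
$$

By Markov's inequality, $\mathbb P[K>10mq]\le0.1$. A success probability of $0.9$ therefore requires

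$$
e^{10\epsilon mq}\ge\frac{0.8+\eta_0}{1/k!+\eta_0}\ge\max\big\{1.3,\ 0.4\min\{k!,\ \epsilon/\delta\}\big\}.
$$

Since $\log k!\ge cp\log p$, taking logarithms gives $\epsilon mq\ge c\Lambda$. □

### Running Time

At each frequency, $\hat\chi$ requires only convex optimization. The infimum in Definition 4 is the expensive step. It can be avoided at an additive cost in samples.

**Corollary 1.** *For fixed $s$, there is a polynomial-time $(\epsilon,\delta)$-private algorithm with the recovery guarantee of Theorem 3, provided that $C\gamma^{-2-s/\theta}$ is added to the right side of (9).*

*Proof.* Partition the cube into equal cells of side $h\asymp\gamma^{1/\theta}$. Form residuals by subtracting cell means, and use $\hat\rho$ of these residuals in place of $T$.

Inserting or deleting a record moves the other residuals by at most $2$ in $\ell_1$. By (2), the sensitivity is at most $\Delta=(4+12/\sigma)/m$.

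The difference between an estimated and a true residual has two parts. One is the deviation of the regression function from its cell average. The other is the cell average of the true residuals. Averaged over the records, their expected absolute values are at most $2\alpha+Ch^\theta$ and $C(mh^s)^{-1/2}$, respectively. On the true residuals, $\mathbb E|\hat\rho-\rho|\le3/\sqrt m$. By (2), the expected error of the score is at most

$$
C\big(\alpha+h^\theta+(mh^s)^{-1/2}\big).
$$

This is at most $\gamma/8$ for a suitable $h$, after decreasing $c_0$ if necessary. The bounded differences inequality and the proof of Theorem 3 now apply.

There are at most $p^{s+2}$ scores, each computable in $O(m^2)$ operations. Lines 2 to 6 also take polynomial time. □

For the Gaussian kernel and $\delta=0$, this polynomial-time algorithm is minimax optimal whenever $p\log p\ge\epsilon\gamma^{-1-s}$.

## Conclusion & Future Work

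We found the sharp sensitivity of the KRR-based RCIT score, and constructed a score that combines $O(1/m)$ sensitivity with the parametric estimation rate. For fixed in-degree and kernels, and under the conditions of Theorem 4, the sample complexity of private nonlinear causal discovery over $\mathcal P(p,s,\gamma)$ is

$$
\Theta\!\left(\frac{\log p}{\gamma^2}+\frac{\min\{p\log p,\ \log(\epsilon/\delta)\}}{\epsilon\gamma}\right).
$$

Three questions remain. We do not know whether this rate can be reached in polynomial time for all parameter values. We have not optimized the dependence on $s$, and our constants grow exponentially in $R^2/\sigma^2$. Finally, our bandwidths are fixed in advance, and choosing them from the data would need a separate privacy analysis.
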